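# Doubly exponential limits on nuclear-norm screening that survive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gap-based screening for nuclear-norm regularization keeps the leading singular vectors of a dual iterate, and its accuracy is governed by a spectral gap of the dual solution. This paper shows that noise in the data does not prevent that spectral gap from being doubly exponentially small. We construct an $n\times n$ matrix-completion pattern with at most $4n$ entries and a cube of data whose width is an absolute constant. Throughout the cube, the regularized least-squares problem has a unique, strictly complementary, incoherent solution of rank five, and its spectral gap is $2^{-2^{\Omega(n)}}$. On these instances, the dual ball given by a duality gap $g$ permits discarding $\min\{3\log_2\log_2(1/g),n\}+O(1)$ directions approximately, and no more. Soft-Impute and its accelerated variant, started at zero, have relative error at least $10\%$ for $2^{2^{\Omega(n)}}$ iterations. The order of the spectral gap is optimal: for solutions of bounded rank and rational data of bounded size, no pattern has a positive spectral gap below $2^{-2^{O(n)}}$.

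**Keywords** safe screening, matrix completion, strict complementarity, smoothed analysis.

## 1 Introduction

Nuclear-norm regularization selects a matrix that is a combination of a few atoms from the set

$$\mathcal A=\{\,uv^T \mid u,v\in\mathbb R^n,\ \|u\|_2=\|v\|_2=1\,\}.$$

A screening rule uses an approximate dual solution to shrink this set. Fan, Fang, and Friedlander [9] showed that their gap-based rule cannot discard a singular vector safely, and they proposed an approximate rule in its place. If the duality gap is $g$ and the leading $r$ singular vectors of the dual matrix are kept, then the optimal atoms are approximated to within

$$O\big(g^{1/4}\,(\sigma_1-\sigma_{r+1})^{-1/2}\big),$$

where the $\sigma_i$ are the singular values of that matrix.

The usefulness of this guarantee depends on the *spectral gap* $\sigma_1-\sigma_{r+1}$. When $r$ is the rank of the solution, positivity of the spectral gap at the optimum is strict complementarity. That property is generic, so one might expect a little noise in the data to make the spectral gap reasonably large.

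We show that this fails for matrix completion, by the widest possible margin. We design a sparse observation pattern and data for which the following statements hold even after *every observed value is changed arbitrarily by up to a fixed constant*.

- The solution is unique, strictly complementary, incoherent, and of rank five, but the spectral gap is at most $2^{-2^{n/3-4}}$ (Theorem 5).
- A rule that must be valid on the whole duality-gap ball can discard only $3\log_2\log_2(1/g)+O(1)$ of the $n$ directions, even approximately. The partial SVD attains this count, up to the ceiling $n-O(1)$ (Theorem 6). It is therefore optimal here to within a constant number of directions.
- The proximal-gradient method with unit step, started at zero, needs doubly exponentially many iterations to reach $10\%$ relative error, with or without acceleration (Theorem 9).

Theorem 8 gives a matching bound on the spectral gap for every pattern, for solutions of bounded rank and rational data of bounded size. In our construction the noise affects only the observed values; the pattern is fixed and is not random.

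## 2 Related work

Safe screening was introduced by El Ghaoui et al. [8], and the duality-gap ball is due to Ndiaye et al. [14]. Subspace screening for the nuclear norm has been studied by Zhou and Zhao [21] and by Shang and Kong [17]. The closest work is [9] and its later version [10]. Example 8 of [9] shows that the partial SVD is not exactly safe, but its spectral gap is $0.9$, so the partial SVD is an accurate approximation there.

Strict complementarity also underlies primal recovery from a dual solution [6], low-rank projections [11], and error bounds [22]. Its genericity is established, under various models, in [1, 5, 7]. Those results are qualitative. Quantitative statements under perturbation belong to smoothed analysis [18]. Bhojanapalli et al. [3] obtain polynomial guarantees for factored semidefinite programs by adding a dense random cost matrix. Rademacher and Shu [16] show that condition measures for Frank–Wolfe methods can be exponentially bad on random polytopes.

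Doubly exponential numbers enter semidefinite programming through Khachiyan's chain of squares; see Pataki and Touzov [15] and the related error-bound example of Sturm [19]. We borrow the idea of repeated squaring. In those examples, the squaring is written into the constraint matrices. Tanigawa [20] obtains a large singularity degree for semidefinite completion, using data on the boundary of feasibility. In our setting the operator is a coordinate projection, and every observed value is perturbed. To our knowledge, doubly exponential behavior has not been exhibited under these conditions. Our dual solution is assembled from rank-one matrices whose unwanted entries cancel, a device familiar from stress matrices in rigidity theory [4].

## 3 Preliminaries

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_*$, and $\|\cdot\|_F$ are the spectral, nuclear, and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Singular values are listed in decreasing order. Following [9], we write

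$$\mathcal F(Y,\epsilon)=\{a\in\mathcal A\mid \langle a,Y\rangle\ge\|Y\|_2-\epsilon\},\qquad \mathcal F(Y)=\mathcal F(Y,0)$$

for the $\epsilon$-exposed and exposed faces, and we compare sets of atoms through

$$\rho(\mathcal A_1,\mathcal A_2)=\sup_{a_1\in\mathcal A_1}\inf_{a_2\in\mathcal A_2}\|a_1-a_2\|_F .$$

▶ **Definition 1** (Reduced atomic set)**.** For $U,V\in\mathbb R^{n\times r}$ with orthonormal columns, $\mathcal A(U,V)$ consists of the atoms $uv^T$ with $u\in\operatorname{range}U$ and $v\in\operatorname{range}V$. When $U$ and $V$ hold the leading $r$ singular vectors of $Y$, this set is denoted by $\widehat{\mathcal A}_r(Y)$.

The squared distance from an atom $uv^T$ to $\mathcal A(U,V)$ is

$$2-2\|U^Tu\|_2\|V^Tv\|_2, \tag{1}$$

so $\sqrt2$ is the largest possible error. By [9, Proposition 10], if $\sigma_1(Y)>\sigma_{r+1}(Y)$, then

$$\rho\big(\mathcal F(Y,\epsilon),\widehat{\mathcal A}_r(Y)\big)\le\sqrt{\frac{2\epsilon}{\sigma_1(Y)-\sigma_{r+1}(Y)}}. \tag{2}$$

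## 4 Problem setting

Let $\Omega$ be a set of positions in an $n\times n$ matrix. Let $\mathbb R^\Omega$ be the space of matrices supported on $\Omega$, and let $\Pi$ be the orthogonal projection onto it. For $B\in\mathbb R^\Omega$, consider the dual pair

$$\underset{X}{\text{minimize}}\quad p(X):=\tfrac12\|B-\Pi X\|_F^2+\|X\|_*, \tag{P}$$

$$\underset{Y\in\mathbb R^\Omega}{\text{minimize}}\quad d(Y):=\tfrac12\|Y\|_F^2-\langle B,Y\rangle\quad\text{subject to}\quad\|Y\|_2\le1. \tag{D}$$

The dual solution $Y^*$ is the projection of $B$ onto the feasible set, and $Y^*=B-\Pi X^*$ for every primal solution $X^*$. A feasible pair has duality gap $g=p(X)+d(Y)$, and strong convexity gives $\|Y-Y^*\|_F\le\sqrt{2g}$.

▶ **Lemma 2** (Optimality)**.** *A matrix $X$ solves (P) if and only if it has a factorization $X=PQ^T$ such that $Y=B-\Pi X$ satisfies*

$$\|Y\|_2\le1,\qquad YQ=P,\qquad Y^TP=Q. \tag{3}$$

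*The factors may be taken to have $\operatorname{rank}X$ columns, and (3) implies $PP^T=(XX^T)^{1/2}$. If in addition $\operatorname{range}P=\ker(I-YY^T)$, then every solution has the form $PWQ^T$ with $W$ symmetric.*

A gap-based rule locates $Y^*$ only to within a ball, so its guarantee has to cover every feasible point of that ball. The next definition measures what such a rule can achieve when the ball is centered at the exact dual solution. It places no restriction on how the subspaces are chosen.

▶ **Definition 3** (Screening capacity)**.** The number $N(g)$ is the largest value of $n-r$ for which there are $U,V\in\mathbb R^{n\times r}$ with orthonormal columns such that

$$\rho\big(\mathcal F(Y),\mathcal A(U,V)\big)\le1\quad\text{for all dual-feasible $Y$ with }\|Y-Y^*\|_F\le\sqrt{2g}.$$

## 5 A hard instance that survives noise

▶ **Example 4** (Observation pattern)**.** Let $K\ge3$ and $n=3K+6$. Rows and columns share an index set $\mathcal I$ made up of

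- five *anchors* $f_0,\dots,f_4$,
- the *chain* indices $e_0,\dots,e_K$, and
- the *auxiliary* indices $\ell_k,m_k$ for $0\le k<K$.

The indices $e_k,\ell_k,m_k$ form *stage* $k$; stage $K$ consists of $e_K$ alone. For every integer $k$, put $c_k=f_{2k}$ and $a_k=f_{2k+1}$, with anchor subscripts taken modulo 5. The pattern $\Omega$ consists of the diagonal and the following positions.

| Column | Off-diagonal rows |
|---|---|
| $f_i$ | $f_{i+1},\dots,f_4$ (none if $i=4$), and $e_0$ |
| $e_k$, $k<K$ | $a_k,\ e_{k+1}$ |
| $e_K$ | $a_K,\ c_K$ |
| $\ell_k$ | $e_k,\ c_k,\ e_{k+1}$ |
| $m_k$ | $c_k,\ e_{k+1}$ |

Thus $|\Omega|=10K+23\le4n$. Each index $i$ has a *reference vector* $x_i\in\mathbb R^5$. The anchors receive the standard basis, and

$$x_{e_k}=2x_{a_{k-1}}+x_{c_k}+x_{a_k},\qquad x_{\ell_k}=x_{e_k}+x_{c_k}-x_{e_{k+1}},\qquad x_{m_k}=x_{c_k}+x_{e_{k+1}}. \tag{4}$$

Let $H\in\mathbb R^{n\times5}$ have these vectors as its rows. ◀

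**Theorem 5** (Doubly exponential spectral gap on a cube)**.** *There are absolute constants $\eta,C>0$ with the following property. For every $K\ge3$ and the pattern of Example 4, there is $B^0\in\mathbb R^\Omega$ such that every $B$ in the cube*

$$\mathcal B=\{B\in\mathbb R^\Omega\mid\|B-B^0\|_\infty\le\eta\}$$

*satisfies $\|B\|_\infty\le13$ and the following statements, in which $\sigma_i=\sigma_i(Y^*)$.*

a) *Problem (P) has a unique solution $X^*$. It has rank five, and $\|X^*-HH^T\|_\infty\le1/100$. Its nonzero singular values lie in $[n/C,Cn]$, and the corresponding singular vectors have entries of magnitude at most $C/\sqrt n$.*

b) *Strict complementarity holds: $\sigma_1=\dots=\sigma_5=1>\sigma_6$.*

c) *For $1\le j\le K$,*

$$1-\sigma_{n-3j-5}\le2^{-2^j}\qquad\text{and}\qquad1-\sigma_{n-3j+1}\ge2^{-C2^j}.$$

*In particular, $0<\sigma_1-\sigma_6\le2^{-2^{n/3-4}}$.*

The conclusions hold with probability one if independent uniform noise on $[-\eta,\eta]$ is added to the observed entries of $B^0$. They hold with probability $1-o(1)$ for Gaussian noise of standard deviation $\eta/(3\sqrt{\ln n})$.

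The mechanism is as follows. Column $e_k$ of $Y^*$ has two off-diagonal entries of some small size $s_k$. Their product appears in position $(e_{k+1},a_k)$ of $Y^*Y^{*T}$, and no other column contributes to that position. Conditions (3) force the columns $\ell_k$ and $m_k$ to cancel the first-order terms in row $e_{k+1}$, and they force the next stage to balance the remaining product. This gives $s_{k+1}\approx s_k^2/2$. The cancellations follow from optimality and need no identity among the data, which is why noise does not disturb them.

## 6 Limits of gap-based screening

Our first consequence determines the screening capacity up to an additive constant.

**Theorem 6** (Screening capacity)**.** *There is an absolute constant $C$ such that, for every $B\in\mathcal B$ and $0<g\le1/4$,*

$$-C\le N(g)-\min\{3\log_2\log_2(1/g),\,n\}\le8 .$$

*The lower bound is attained by a partial SVD of $Y^*$. The upper bound remains valid if the tolerance $1$ in Definition 3 is replaced by any number below $\sqrt2$.*

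For example, a duality gap of $2^{-1024}$ permits discarding at most 38 directions, however large $n$ is. The difficulty is not only one of certification, since the partial SVD can return the wrong subspace.

▶ **Proposition 7** (Failure of the partial SVD)**.** *Let $B\in\mathcal B$, $1\le j\le K$, and $1\le r\le n-3j-5$. Let $uv^T$ be any atom in a compact SVD of $X^*$. There is a dual-feasible $Y$ with $\sigma_r(Y)=1>\sigma_{r+1}(Y)$ such that*

$$p(X^*)+d(Y)\le2^{-2^j}\qquad\text{and}\qquad\rho\big(\{uv^T\},\widehat{\mathcal A}_r(Y)\big)^2\ge2-\frac{2r}{n-3j-5}.$$

A random $r$-dimensional subspace captures, on average, the fraction $r/n$ of the squared length of a given vector. In view of (1), when $j=o(n)$ the partial SVD does essentially no better on this atom than a blind guess.

Proposition 7 also applies to the two constrained formulations in [9], with norm bound $\|X^*\|_*$ or misfit bound $\frac12\|Y^*\|_F^2$. Because $\|Y\|_2=1$, the pair $(X^*,Y)$ has the same duality gap in all three formulations, with multiplier $\beta=1$ in the third.

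### 6.1 A matching bound for every pattern

**Theorem 8** (Sufficient accuracy)**.** *Let $\Omega$ be any $n\times n$ pattern. Suppose that the entries of $B$ are fractions with a common denominator, and that the numerators and the denominator have magnitude at most $2^\tau$, where $\tau\ge1$. Suppose that (P) has a solution of rank $r^*\ge1$, and that the singular value $1$ of $Y^*$ has multiplicity $r<n$. Then, for an absolute constant $C$,*

$$1-\sigma_{r+1}(Y^*)\ge\gamma:=2^{-\tau2^{Cnr^*}}.$$

*Every feasible pair $(X,Y)$ with duality gap $g\le\gamma^2/32$ satisfies*

$$\rho\big(\mathcal F(Y^*),\widehat{\mathcal A}_r(Y)\big)\le(32g/\gamma^2)^{1/4}.$$

Since $\mathcal B$ has constant width, it contains data with $\tau=O(1)$. Thus, for strictly complementary solutions of rank five and data of bounded size, $2^{\Theta(n)}$ bits of accuracy in the duality gap are sufficient for the partial SVD, and they are necessary in the worst case.

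### 6.2 Proximal-gradient methods

The same instances obstruct the standard solvers. Let $\vartheta_0=0$, and let $\vartheta_\nu\ge1$ satisfy $\vartheta_\nu^2-\vartheta_\nu\le\vartheta_{\nu-1}^2$ for $\nu\ge1$. Starting from $X_0=V_0=0$, iterate

$$\begin{aligned}Z_\nu&=X_{\nu-1}+(V_{\nu-1}-X_{\nu-1})/\vartheta_\nu,\\ X_\nu&=\operatorname{prox}_{\|\cdot\|_*}(Z_\nu+B-\Pi Z_\nu),\\ V_\nu&=X_{\nu-1}+\vartheta_\nu(X_\nu-X_{\nu-1}).\end{aligned} \tag{5}$$

The choice $\vartheta_\nu=1$ is Soft-Impute [13], and equality in the recursion gives FISTA [2].

**Theorem 9** (Doubly exponential running time)**.** *There are absolute constants $c,K_0>0$ such that the following hold for every $K\ge K_0$ and $B\in\mathcal B$.*

a) *Some matrix $W$ satisfies $p(W)-p(X^*)\le2^{-2^{cn}}$ and $\|W-X^*\|_F\ge\frac12\|X^*\|_F$.*

b) *The iterates (5) satisfy $\|X_\nu-X^*\|_F\ge\frac1{10}\|X^*\|_F$ for all $\nu\le2^{2^{cn}}$.*

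## 7 Conclusion

Uniqueness, strict complementarity, incoherence, and noisy observations do not together make gap-based screening effective for matrix completion. On our instances the partial SVD of [9] is essentially the best rule that the duality-gap ball supports, and it still needs exponentially many bits of accuracy to discard a constant fraction of the directions.

The lower bounds concern these rules and the iteration (5). They are not hardness results for arbitrary algorithms, and we have not optimized the small constant $\eta$. We do not know the least solution rank for which the phenomenon survives noise, or whether it can occur for a typical sparse random pattern.

## References

1 F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 77:111–128, 1997.

2 A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

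3 S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In *Proceedings of COLT*, 2018.

4 R. Connelly. Rigidity and energy. *Invent. Math.*, 66:11–33, 1982.

5 L. Ding and M. Udell. On the simplicity and conditioning of low rank semidefinite programs. arXiv:2002.10673.

6 L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.*, 31(4), 2021.

7 D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1), 2016.

8 L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pac. J. Optim.*, 8(4):667–698, 2012.

9 Z. Fan, H. Fang, and M. P. Friedlander. Safe-screening rules for atomic-norm regularization. Manuscript.

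10 Z. Fan, H. Fang, and M. P. Friedlander. Cardinality-constrained structured data-fitting problems. arXiv:2107.11373.

11 D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM J. Optim.*, 31(1), 2021.

12 G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.*, 23(1), 2013. arXiv:1112.0544.

13 R. Mazumder, T. Hastie, and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.*, 11:2287–2322, 2010.

14 E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.*, 18(128):1–33, 2017.

15 G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.

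16 L. Rademacher and C. Shu. The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.

17 P. Shang and L. Kong. Safe subspace screening for the adaptive nuclear norm regularized trace regression. arXiv:2404.07459.

18 D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

19 J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.

20 S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. *SIAM J. Optim.*, 27(2), 2017.

21 Q. Zhou and Q. Zhao. Safe subspace screening for nuclear norm regularized least squares problems. In *Proceedings of ICML*, pages 1103–1112, 2015.

22 Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.*, 165:689–728, 2017.

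# Appendix

## A Proof of Lemma 2

**Proof.** Optimality means that $\|Y\|_2\le1$ and $\langle Y,X\rangle=\|X\|_*$. For a compact SVD $X=U\Sigma V^T$, this forces $YV=U$ and $Y^TU=V$, so (3) holds with $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$.

Conversely, (3) gives $P^TP=P^TYQ=Q^TQ$. Hence $XX^T=(PP^T)^2$ and $\|X\|_*=\|P\|_F^2=\langle Y,X\rangle$.

Finally, the factors $P',Q'$ of any other solution satisfy (3) with the same $Y$. The columns of $P'$ therefore lie in $\ker(I-YY^T)=\operatorname{range}P$. Thus $P'=PG$ and $Q'=Y^TP'=QG$ for some $G$, and we take $W=GG^T$. ◀

## B Proof of Theorem 5

Throughout the appendices, $t>0$ is a sufficiently small absolute constant, and

$$\delta=\sqrt t,\qquad\eta=t^4.$$

Constants in $O(\cdot)$ do not depend on $t$, $K$, $B$, or the stage. Only finitely many smallness conditions are imposed on $t$. We write $y\simeq y'$ for $y=(1+O(\delta))y'$. The rows of $P$ and $Q$ are denoted by $P_i$ and $Q_i$, and $\mathbf 1_i$ is a coordinate vector.

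The anchors $(c_{k-1},a_{k-1},c_k,a_k,c_{k+1})$ are distinct. We call this ordering of the coordinates of $\mathbb R^5$ *frame $k$*. Since $a_{k+1}=c_{k-1}$ and $a_{k-2}=c_{k+1}$, in frame $k$ we have

$$\begin{gathered}x_{e_{k-1}}=(1,1,0,0,2),\qquad x_{e_k}=(0,2,1,1,0),\qquad x_{e_{k+1}}=(1,0,0,2,1),\\ x_{\ell_k}=(-1,2,2,-1,-1),\qquad x_{m_k}=(1,0,1,2,1).\end{gathered} \tag{6}$$

We construct one instance explicitly, prove estimates for every solution that resembles it, and then show by continuation that the resemblance holds on the whole cube.

### B.1 Eliminating the auxiliary rows

Let $\mathcal J$ consist of the anchors and the chain indices. For $Y\in\mathbb R^\Omega$, let $w_i\in\mathbb R^{\mathcal J}$ be column $i$ restricted to the rows in $\mathcal J$. Put $\kappa_i=1$ for $i\in\mathcal J$, and $\kappa_i=1-Y_{ii}^2$ for auxiliary $i$. When all $\kappa_i$ are positive, define

$$T=I-\sum_{i\in\mathcal I}\frac{w_iw_i^T}{\kappa_i}\in\mathbb R^{\mathcal J\times\mathcal J}.$$

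An auxiliary row of $Y$ contains only its diagonal entry. Completing the square therefore gives

$$v^T(I-YY^T)v=v_{\mathcal J}^TTv_{\mathcal J}+\sum_{i\notin\mathcal J}\kappa_i\Big(v_i-\frac{Y_{ii}\langle w_i,v_{\mathcal J}\rangle}{\kappa_i}\Big)^2. \tag{7}$$

Thus $\|Y\|_2\le1$ if and only if $T\succeq0$, in which case $T$ and $I-YY^T$ have the same nullity. By substitution, the two equations in (3) are equivalent to

$$TP_{\mathcal J}=0,\qquad\kappa_iQ_i=\sum_{h\in\mathcal J}Y_{hi}P_h\quad(i\in\mathcal I),\qquad P_i=Y_{ii}Q_i\quad(i\notin\mathcal J). \tag{8}$$

If we know only that $\|Y\|_2\le1$, then $\kappa_i\ge\|w_i\|_2^2$, so $\kappa_i=0$ implies $w_i=0$. We then omit the terms with $\kappa_i=0$ from $T$ and from (7). With this convention, (7) still holds, $T\succeq0$, and (3) still implies (8).

### B.2 The center of the cube

Let $t_0=t$ and $t_{k+1}=t_k^2/2$. Define the following vectors in $\mathbb R^{\mathcal J}$:

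$$\begin{aligned}A_k&=\mathbf 1_{e_k}-2\,\mathbf 1_{a_{k-1}}-\mathbf 1_{c_k}-\mathbf 1_{a_k}&&(0\le k\le K),\\ L_k&=\mathbf 1_{e_k}+\mathbf 1_{c_k}-\mathbf 1_{e_{k+1}},\qquad M_k=\mathbf 1_{c_k}+\mathbf 1_{e_{k+1}}&&(0\le k<K),\\ E_k&=\mathbf 1_{e_k}+t_k(\mathbf 1_{a_k}+\mathbf 1_{e_{k+1}})&&(0\le k<K),\\ E_K&=\mathbf 1_{e_K}+t_K(\mathbf 1_{a_K}+\mathbf 1_{c_K}).\end{aligned}$$

Set

$$S=\sum_{k\le K}\big(t_kA_kA_k^T+E_kE_k^T\big)+\sum_{k<K}t_k\big(L_kL_k^T+M_kM_k^T\big).$$

In row $e_k$ of $S$, the entries at $a_k$, at $c_k$, and (if $k<K$) at $e_{k+1}$ each equal $t_k-t_k=0$. For $k\ge1$, the entry at $c_{k-1}$ is $t_{k-1}-t_{k-1}=0$, and the entry at $a_{k-1}$ is $t_{k-1}^2-2t_k=0$. Up to symmetry, the only nonzero off-diagonal entry outside the anchor block is therefore $S_{e_0f_4}=-2t$, because $a_{-1}=f_4$.

The anchor block of $S$ is $O(t)$. Subtract it from the $5\times5$ identity, and let $F_0,\dots,F_4$ be the columns of the lower-triangular Cholesky factor of the result. Extend them to $\mathbb R^{\mathcal J}$ by zeros, except that $(F_4)_{e_0}=2t/(F_4)_{f_4}$. Then

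$$D=S+\sum_iF_iF_i^T$$

is diagonal, $\|D-I\|_1=O(t)$, and $F_i=\mathbf 1_{f_i}+O(t)$.

Define $Y^0\in\mathbb R^\Omega$ by

$$w_{f_i}=D^{-1/2}F_i,\quad w_{e_k}=D^{-1/2}E_k,\quad w_{\ell_k}=t_kD^{-1/2}L_k,\quad w_{m_k}=t_kD^{-1/2}M_k,$$

with diagonal entries $\sqrt{1-t_k}$ at $\ell_k$ and $m_k$. Then $\|Y^0-I\|_1=O(t)$, and the associated matrix $T$ is

$$T^0=D^{-1/2}\Big(\sum_kt_kA_kA_k^T\Big)D^{-1/2}\succeq0 .$$

Put $P_i^0=D_{ii}^{1/2}x_i$ for $i\in\mathcal J$. By (4), $T^0P^0_{\mathcal J}=0$. Define $Q^0$ and the remaining rows of $P^0$ by (8). Then (3) holds, and (4) shows that $P^0_i$ and $Q_i^0$ equal $x_i+O(t)$. The center of the cube is

$$B^0=Y^0+\Pi(P^0Q^{0T}).$$

Since $\|x_i\|_2^2\le11$, every $B\in\mathcal B$ has $\|B\|_\infty\le13$.

▶ **Definition 10** (Regular data)**.** A point $B\in\mathcal B$ is *regular* if there are $P,Q\in\mathbb R^{n\times5}$ such that $Y=B-\Pi(PQ^T)$ satisfies (3) and

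$$\|Y-Y^0\|_F\le t^2,\qquad\|P_i-x_i\|_2\le\delta,\qquad\|Q_i-x_i\|_2\le\delta\qquad(i\in\mathcal I). \tag{9}$$

The center $B^0$ is regular.

### B.3 Repeated squaring

▶ **Lemma 11.** *Let $B$ be regular, and put $s_k=T_{e_ke_k}$ and $s_{-1}=t$. Then*

a) *$s_0\simeq t$, and $s_k\simeq s_{k-1}^2/2$ for $1\le k\le K$;*

b) *$\kappa_{\ell_k}\simeq s_k$, $\kappa_{m_k}\simeq s_k$, and $T_{e_ke_{k+1}}=O(\delta s_{k+1})$ for $0\le k<K$;*

c) *in the columns of stage $k$, the off-diagonal entries of $Y$ are $O(s_k)$, and the diagonal entries are $1+O(s_{k-1})$.*

**Proof.** Write $\lambda_k=\kappa_{\ell_k}$ and $\mu_k=\kappa_{m_k}$. Let $z_k,\alpha_k,\beta_k$ be the entries of column $e_k$ in rows $e_k,a_k,e_{k+1}$, with $c_K$ in place of $e_{K+1}$. By (9), $z_k=1+O(t)$ and $\alpha_k,\beta_k=O(t)$.

The vectors $x_{e_k},x_{c_k},x_{e_{k+1}}$ are linearly independent. Comparing the middle equation of (8) with (4) therefore gives

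$$w_{\ell_k}=\lambda_k(L_k+O(\delta)),\qquad w_{m_k}=\mu_k(M_k+O(\delta)), \tag{10}$$

where the error terms are supported on the observed rows.

Fix $k\ge1$. The only columns that meet row $e_k$ are $e_{k-1},\ell_{k-1},m_{k-1},e_k$, and, if $k<K$, $\ell_k$. The possibly nonzero off-diagonal entries in row $e_k$ of $-T$ are thus as follows.

| Position | Entry of $-T$ |
|---|---|
| $c_{k-1}$ | $\phi_k=(1+O(\delta))\mu_{k-1}-(1+O(\delta))\lambda_{k-1}$ |
| $a_{k-1}$ | $\alpha_{k-1}\beta_{k-1}$ |
| $c_k$ | $\psi_k\simeq\lambda_k$ if $k<K$, and $\psi_K=z_K\beta_K$ |
| $a_k$ | $z_k\alpha_k$ |
| $e_{k-1}$ | $\theta_{k-1}$ |
| $e_{k+1}$ | $\theta_k=z_k\beta_k-(1+O(\delta))\lambda_k$ |

For $k=K$ the last entry is absent, and we set $\theta_K=0$. Row $e_k$ of $TP_{\mathcal J}=0$ reads

$$\phi_kP_{c_{k-1}}+\alpha_{k-1}\beta_{k-1}P_{a_{k-1}}+\psi_kP_{c_k}+z_k\alpha_kP_{a_k}+\theta_{k-1}P_{e_{k-1}}=s_kP_{e_k}-\theta_kP_{e_{k+1}}.$$

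In frame $k$, the five vectors on the left are within $\delta$ of a basis that does not depend on $k$. Solving for their coefficients by means of (6) gives

$$\begin{pmatrix}\phi_k\\ \alpha_{k-1}\beta_{k-1}\\ \psi_k\\ z_k\alpha_k\\ \theta_{k-1}\end{pmatrix}=\begin{pmatrix}-\theta_k/2\\ 2s_k+\theta_k/2\\ s_k\\ s_k-2\theta_k\\ -\theta_k/2\end{pmatrix}+O(\delta)\,(s_k+|\theta_k|). \tag{11}$$

Here $s_k\ge0$ because $T\succeq0$.

We prove by downward induction that $|\theta_k|\le\delta s_k$ for $1\le k\le K$. This is trivial for $k=K$. If it holds for $k$, then (11) gives

$$\phi_k,\ \theta_{k-1}=O(\delta s_k),\qquad\alpha_{k-1}\beta_{k-1}\simeq2s_k,\qquad\psi_k\simeq s_k,\qquad\alpha_k\simeq s_k. \tag{12}$$

If $k\ge2$, then (11) at stage $k-1$ gives $\alpha_{k-1}=O(s_{k-1}+|\theta_{k-1}|)=O(s_{k-1}+s_k)$. Since $\beta_{k-1}=O(t)$, (12) implies $s_k=O(t)(s_{k-1}+s_k)$, and hence $s_k=O(t)s_{k-1}$. Therefore $|\theta_{k-1}|\le s_k\le\delta s_{k-1}$, which completes the induction. So (12) holds for all $k\ge1$.

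The table now gives $\lambda_k\simeq s_k$ for $1\le k<K$, and $\beta_k\simeq s_k$ for $1\le k\le K$. At stage 0 we compare directly with $Y^0$. By (9), each of $\alpha_0$, $\beta_0$, $\lambda_0$, and $Y_{e_0\ell_0}$ equals $t+O(t^2)$, and

$$s_0=1-z_0^2-\sum_iY_{e_0f_i}^2-Y_{e_0\ell_0}^2/\lambda_0=T^0_{e_0e_0}+O(t^2)=t+O(t^2).$$

Thus $\alpha_k\simeq s_k$ and $\beta_k\simeq s_k$ at every stage, and (a) follows from (12). The bound $\phi_{k+1}=O(\delta s_{k+1})$ gives $\mu_k\simeq\lambda_k$, which completes (b).

The off-diagonal estimates in (c) follow from (10) and the estimates for $\alpha_k$ and $\beta_k$. All diagonal entries are positive by (9). For auxiliary $i$ we have $1-Y_{ii}^2=\kappa_i$. Finally, $1-z_k^2$ equals $s_k$ plus the contributions $Y_{e_ki}^2/\kappa_i$ of the other columns that meet row $e_k$, and these are $O(s_{k-1})$. ◀

By Lemma 11, $s_{k-1}^2/4\le s_k\le s_{k-1}^2$ for $k\ge1$. Together with (9) for the anchor columns, this gives

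$$(t/8)^{2^k}\le s_k\le(2t)^{2^k},\qquad\|Y-I\|_1=O(t). \tag{13}$$

▶ **Lemma 12.** *If $B$ is regular, then $I-YY^T$ has nullity five, and $PQ^T$ is the unique solution of (P) and has rank five.*

**Proof.** By Lemma 11, every $\kappa_i$ is positive. The chain block of $T$ is tridiagonal, and the off-diagonal entries in its row $e_k$ are $O(\delta s_k)$. Hence

$$v^TTv\ge\tfrac12\sum_ks_kv_{e_k}^2\quad\text{whenever $v\in\mathbb R^{\mathcal J}$ vanishes on the anchors.} \tag{14}$$

The nullity is therefore at most five. The anchor rows show that $P$ and $Q$ have rank five, so $\operatorname{range}P=\ker(I-YY^T)$.

By Lemma 2, every solution is $PWQ^T$ with $W$ symmetric, and all solutions agree on $\Omega$. The map $W\mapsto(P_{f_h}^TWQ_{f_i})_{h\ge i}$ is within $O(\delta)$ of the map that lists the lower triangle of $W$. It is thus injective on symmetric matrices, and $W=I$. ◀

### B.4 Rigidity

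▶ **Lemma 13.** *If $B$ is regular, then $\|Y-Y^0\|_F\le t^2/2$. Moreover, after $P$ and $Q$ are multiplied on the right by a common orthogonal matrix, $P_i$ and $Q_i$ equal $x_i+O(t)$ for all $i$.*

**Proof.** The matrices $Y$ and $Y^0$ are the projections of $B$ and $B^0$ onto the same convex set. By (13),

$$\|Y-Y^0\|_F^2\le\langle Y-Y^0,B-B^0\rangle\le\eta\|Y-Y^0\|_1=O(t^5),$$

which proves the first claim.

Put $\Gamma_{hi}=\langle P_h,P_i\rangle-\langle x_h,x_i\rangle$. From $Q=Y^TP$ and (13), we have $Q_i=P_i+O(t)$. For $(h,i)\in\Omega$,

$$\langle P_h,Q_i\rangle=B_{hi}-Y_{hi}=\langle x_h,x_i\rangle+O(t), \tag{15}$$

and so $\Gamma_{hi}=\Gamma_{ih}=O(t)$. By (4) and (9),

$$\|P_{m_k}-P_{c_k}-P_{e_{k+1}}\|_2^2\le9t,\qquad\|P_{\ell_k}-P_{e_k}-P_{c_k}+P_{e_{k+1}}\|_2^2\le16t.$$

The corresponding combinations of reference vectors vanish, so both left sides expand into signed sums of entries of $\Gamma$. The first inequality gives $\Gamma_{c_ke_{k+1}}=O(t)$. The second then gives $\Gamma_{c_ke_k}=O(t)$. For $k=K$, the latter position is observed.

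The Gram matrix of the anchors is $I+O(t)$. By polar decomposition, an orthogonal transformation of the form $I+O(\delta)$ achieves $P_{f_i}=x_{f_i}+O(t)$. After this transformation, let $\Delta_k=P_{e_k}-x_{e_k}$. We still have $\Delta_k=O(\delta)$, so terms that are quadratic in these errors are $O(t)$.

Row $e_0$ meets every anchor column, so $\Delta_0=O(t)$. For $k\ge1$, the entries of $\Gamma$ between $e_k$ and $c_{k-1},c_k,a_k$ are $O(t)$. Hence coordinates 1, 3, and 4 of $\Delta_k$ in frame $k$ are $O(t)$. Because $\Gamma_{e_ke_k}=2\langle x_{e_k},\Delta_k\rangle+O(t)$, coordinate 2 is also $O(t)$. Thus $\Delta_k=\chi_kx_{c_{k+1}}+O(t)$ for a scalar $\chi_k$. Using (6) and $c_{k+2}=a_{k-1}$, we find

$$\Gamma_{e_ke_{k+1}}=\chi_k+2\chi_{k+1}+O(t).$$

Therefore $|\chi_{k+1}|\le|\chi_k|/2+O(t)$, and $\Delta_k=O(t)$ uniformly in $k$.

Finally, let $i$ be auxiliary. Since $\kappa_i>0$, (8) places $Q_i$ in the span of the two or three vectors $P_h$ with $h\in\mathcal J$ and $(h,i)\in\Omega$. Likewise, $x_i$ lies in the span of the corresponding linearly independent vectors $x_h$. The inner products (15) then give $Q_i=x_i+O(t)$. ◀

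### B.5 Continuation

The set of regular points contains $B^0$, and it is closed by compactness. We show that it is open relative to $\mathcal B$.

Let $B$ be regular, with $P$ and $Q$ chosen as in Lemma 13, so that all inequalities in (9) are strict. Let $B^{(\nu)}\to B$ in $\mathcal B$, with solutions $X^{(\nu)}$ and $Y^{(\nu)}$. Then $Y^{(\nu)}\to Y$. The matrices $X^{(\nu)}$ are bounded, and their cluster points solve (P) for $B$. By Lemma 12, $X^{(\nu)}\to PQ^T$.

For large $\nu$, it follows that $\operatorname{rank}X^{(\nu)}\ge5$ and $\sigma_6(Y^{(\nu)})<1$. By Lemma 2 the rank is exactly five, and the five-column factors satisfy

$$P^{(\nu)}P^{(\nu)T}=(X^{(\nu)}X^{(\nu)T})^{1/2}\to PP^T.$$

After multiplication by suitable orthogonal matrices, $P^{(\nu)}\to P$ and $Q^{(\nu)}=Y^{(\nu)T}P^{(\nu)}\to Q$. So $B^{(\nu)}$ is regular for large $\nu$.

Since $\mathcal B$ is connected, **every point of $\mathcal B$ is regular**.

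### B.6 Completion of the proof

Lemmas 12 and 13 give part (b), as well as uniqueness, the rank, and the entrywise estimate in part (a).

Five consecutive frames run through all cyclic shifts of the coordinates. By (6), five consecutive complete stages contribute to $H^TH$ the circulant matrix

$$\operatorname{circ}(24,10,-1,-1,10)\succeq2I. \tag{16}$$

The anchors contribute $I$. Hence the eigenvalues of $P^TP=H^TH+O(tn)$ are of order $n$. These are the nonzero singular values of $X^*$. The singular vectors have the form $Py$ and $Qy$ with $\|y\|_2=O(n^{-1/2})$, which completes (a).

For (c), let $1\le j\le K$, and let $\mathcal I_j$ be the union of the stages $k\ge j$. Then $|\mathcal I_j|=n-3j-5$. By Lemma 11(c),

$$\sum_{h\in\mathcal I_j\text{ or }i\in\mathcal I_j}|(Y^*-I)_{hi}|=O(s_{j-1}). \tag{17}$$

For any fixed absolute constant $C'\ge1$, (13) shows that a small enough $t$ ensures

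$$C's_{j-1}\le(2C't)^{2^{j-1}}\le2^{-2^j}\qquad(1\le j\le K). \tag{18}$$

The principal submatrix of $Y^*$ on $\mathcal I_j$ is thus within $2^{-2^j}$ of the identity in spectral norm. Passing to a submatrix cannot increase any singular value, so the first inequality of (c) follows. The choice $j=K-2$ gives the stated bound on $\sigma_1-\sigma_6$.

Now let $v$ be supported on the $3j$ indices of stages $0,\dots,j-1$. Apply (7), keep only the auxiliary squares of those stages, and use (14). Every retained weight is at least $s_{j-1}/2$. By (10), an auxiliary coordinate $v_i$ of stage $k$ differs from the quantity squared in (7) by $O(|v_{e_k}|+|v_{e_{k+1}}|)$. Consequently,

$$v^T(I-Y^*Y^{*T})v\ge c's_{j-1}\|v\|_2^2$$

for an absolute constant $c'>0$. The Courant–Fischer theorem gives $1-\sigma_{n-3j+1}^2\ge c's_{j-1}$. With $t$ fixed, the lower bound in (13) gives the second inequality of (c). ◀

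## C Proof of Theorem 6 and Proposition 7

Both proofs use the same dual points. Fix $1\le j\le K$ and a nonempty set $R\subseteq\mathcal I_j$. Let $\bar Y$ be the principal submatrix of $Y^*$ on $\mathcal I\setminus\mathcal I_j$, and define the block-diagonal matrix

$$Y^R=\Big(1-\frac{s_{j-1}}n\Big)\big(\bar Y\oplus I_{\mathcal I_j\setminus R}\big)\ \oplus\ I_R .$$

It is dual feasible, because $\Omega$ contains the diagonal. Its singular value $1$ has multiplicity $|R|$, with left and right singular subspaces equal to $\mathbb R^R$. By (17), $\|Y^R-Y^*\|_1=O(s_{j-1})$. Moreover,

$$p(X^*)+d(Y^R)=d(Y^R)-d(Y^*)=\big\langle Y^R-Y^*,\ \tfrac12(Y^R+Y^*)-B\big\rangle\le14\|Y^R-Y^*\|_1.$$

By (18),

$$\|Y^R-Y^*\|_F\le2^{-2^j}\qquad\text{and}\qquad p(X^*)+d(Y^R)\le2^{-2^j}. \tag{19}$$

**Proof of Theorem 6.** Put $\Lambda=\log_2\log_2(1/g)\ge1$ and $j=\lceil\Lambda\rceil$. If $j>K$, then $N(g)\le n\le3\Lambda+6$.

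Otherwise take $R=\mathcal I_j$. By (19), $\|Y^R-Y^*\|_F\le g\le\sqrt{2g}$. If $U$ has fewer than $|\mathcal I_j|$ columns, then some unit vector $u\in\mathbb R^{\mathcal I_j}$ satisfies $U^Tu=0$. The atom $uu^T$ lies in $\mathcal F(Y^R)$, and by (1) its distance from $\mathcal A(U,V)$ is $\sqrt2$. Hence $N(g)\le3j+5\le3\Lambda+8$. Since also $N(g)\le n$, the upper bound follows.

For the lower bound, let $j=\min\{K,\lfloor\Lambda\rfloor-C_1\}$, where $C_1$ is a large absolute integer. If $j<1$, the bound $N(g)\ge0$ suffices. Otherwise put $r=n-3j$ and $\epsilon=\sqrt{2g}$. Since $g\le2^{-2^{j+C_1}}$, Theorem 5(c) gives $4\epsilon\le1-\sigma_{r+1}(Y^*)$.

If $\|Y-Y^*\|_F\le\epsilon$ and $a\in\mathcal F(Y)$, then $\langle a,Y^*\rangle\ge\|Y\|_2-\epsilon\ge1-2\epsilon$. Thus $\mathcal F(Y)\subseteq\mathcal F(Y^*,2\epsilon)$, and (2) gives $\rho(\mathcal F(Y),\widehat{\mathcal A}_r(Y^*))\le1$. Therefore $N(g)\ge3j$. ◀

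**Proof of Proposition 7.** Let $R$ consist of $r$ indices in $\mathcal I_j$ with the smallest values of $u_i^2+v_i^2$. Then

$$\|u_R\|_2\|v_R\|_2\le\tfrac12\sum_{i\in R}(u_i^2+v_i^2)\le\frac r{|\mathcal I_j|}.$$

Take $Y=Y^R$, and apply (1) and (19). ◀

## D Proof of Theorem 8

We use the following special case of a result of Jeronimo, Perrucci, and Tsigaridas.

**Theorem 14** ([12, Theorem 1 in the arXiv version])**.** *Consider $m$ integer polynomials in $k\ge2$ variables, of degree at most $6$ and with coefficients of magnitude at most $h$. Let $\mathcal C$ be a compact connected component of their real zero set. If the minimum of a coordinate function on $\mathcal C$ is nonzero, then its magnitude is at least*

$$\big(2^{4-k/2}\max\{h,2k+2m\}\,6^k\big)^{-k12^k}.$$

**Proof of Theorem 8.** Take as variables $P,Q\in\mathbb R^{n\times r^*}$, $u\in\mathbb R^n$, and $\zeta\in\mathbb R$. With $Y$ standing for $B-\Pi(PQ^T)$, consider the system

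$$YQ=P,\qquad Y^TP=Q,\qquad(I-YY^T)u=\zeta u,\qquad\|u\|_2^2=1.$$

It has $2nr^*+n+1$ variables, equally many equations, and degree at most five. After denominators are cleared, its coefficients are $O(n4^\tau)$. By Lemma 2, it has a solution in which $PQ^T$ solves (P) and $\zeta=1-\sigma_{r+1}(Y^*)^2>0$. Let $\mathcal C$ be the connected component of that solution.

The first two equations say that $(P,Q)$ is a critical point of the polynomial

$$\Phi(P,Q)=\tfrac12\|B-\Pi(PQ^T)\|_F^2+\tfrac12\|P\|_F^2+\tfrac12\|Q\|_F^2\ \ge\ p(PQ^T). \tag{20}$$

Equality holds in (20) under (3). A real polynomial has finitely many critical values, so $\Phi=\min p$ throughout $\mathcal C$. Hence $PQ^T$ solves (P) and $Y=Y^*$ at every point of $\mathcal C$. It follows that $\zeta$ is an eigenvalue of a fixed matrix, and so it is constant on $\mathcal C$. The factors are bounded because $\Phi$ is constant. Thus $\mathcal C$ is compact.

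Theorem 14 applied to $\zeta$, together with $1-\sigma_{r+1}(Y^*)\ge\zeta/2$, proves the first claim.

For the second claim, let $(X,Y)$ be the given pair, and put $\epsilon=\sqrt{2g}\le\gamma/4$. Since $\|Y-Y^*\|_F\le\epsilon$ and $\|Y\|_2\le1=\|Y^*\|_2$, we have $\mathcal F(Y^*)\subseteq\mathcal F(Y,\epsilon)$. Weyl's inequality gives $\sigma_1(Y)-\sigma_{r+1}(Y)\ge\gamma/2$. By (2), the error is at most $\sqrt{4\epsilon/\gamma}=(32g/\gamma^2)^{1/4}$. ◀

## E Proof of Theorem 9

Let $K\ge2/t$ and $j=\lceil tK\rceil$, and write $X^*=PQ^T$ as in Lemma 13. We move the later stages into new dimensions while almost preserving the observed inner products.

### E.1 A nearly optimal matrix

For $k>j$, let $\pi_k$ be the orthogonal projection of $P_{e_k}$ onto the span of $P_{c_{k-1}},P_{c_k},P_{a_k}$. For $k=j+1$, include $P_{e_j}$ among the spanning vectors. By (6), in their respective frames,

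$$\pi_{j+1}=(0,\tfrac25,1,1,\tfrac45)+O(t),\qquad\pi_k=(0,0,1,1,0)+O(t)\quad(k\ge j+2).$$

We seek vectors $\xi_{j+1},\dots,\xi_K$, in a space orthogonal to $\mathbb R^5$, such that

$$\|\xi_k\|_2^2=\|P_{e_k}\|_2^2-\|\pi_k\|_2^2,\qquad\langle\xi_k,\xi_{k+1}\rangle=\langle P_{e_k},P_{e_{k+1}}\rangle-\langle\pi_k,\pi_{k+1}\rangle.$$

Up to $O(t)$, the right sides are $16/5$ and $6/5$ for $k=j+1$, and they are $4$ and $2$ for larger $k$. The prescribed cosines therefore lie in $[0,0.6]$. We can meet them by taking $\xi_{k+1}$ to be a multiple of $\xi_k$ plus a vector in a new orthogonal direction. This choice gives

$$\langle\xi_k,\xi_{k'}\rangle=O(0.6^{|k-k'|}). \tag{21}$$

Put $\tilde P_{e_k}=\pi_k+\xi_k$ for $k>j$, and $\tilde P_i=P_i$ for the other $i\in\mathcal J$. By construction, the Gram matrices of the triples $\{e_k,c_k,e_{k+1}\}$, of the pairs $\{e_k,a_k\}$, and of the pair $\{e_K,c_K\}$ are unchanged.

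For $j\le k<K$, there is thus a linear isometry that sends $P_{e_k},P_{c_k},P_{e_{k+1}}$ to $\tilde P_{e_k},\tilde P_{c_k},\tilde P_{e_{k+1}}$. By (8), the rows of $P$ and $Q$ at $\ell_k$ and $m_k$ lie in the span of the first triple. Define the corresponding rows of $\tilde P$ and $\tilde Q$ to be their images. Put $\tilde Q_{e_k}=\tilde P_{e_k}$ for $k\ge j$, leave all remaining rows unchanged, and set $W=\tilde P\tilde Q^T$.

The only terms of $\Phi$ in (20) that change are those involving $Q_{e_k}$ with $k\ge j$. By Lemma 11(c), $Q_{e_k}-P_{e_k}=O(s_{k-1})$, so each such term changes by $O(s_{k-1})$. By (18),

$$p(W)-p(X^*)\le\Phi(\tilde P,\tilde Q)-\Phi(P,Q)\le\varepsilon:=2^{-2^j}. \tag{22}$$

### E.2 Its distance from the solution

Let $H'\in\mathbb R^{n\times5}$ have zero anchor rows and, in frame $k$, the rows

$$x'_{e_k}=(0,0,1,1,0),\qquad x'_{\ell_k}=(-1,0,2,1,-1),\qquad x'_{m_k}=(1,0,1,0,1).$$

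The last two are $x'_{e_k}+x_{c_k}-x'_{e_{k+1}}$ and $x_{c_k}+x'_{e_{k+1}}$. By (10), at stages $k\ge j+2$ the $\mathbb R^5$-components of $\tilde P_i$ and $\tilde Q_i$ equal $x_i'+O(\delta)$. The other $O(tn)$ rows are bounded. The $\mathbb R^5$-components of both factors are therefore within $O(\delta\sqrt n)$ of $H'$ in Frobenius norm.

The orthogonal component of a row at stage $k$ is a bounded combination of those of $\xi_k$ and $\xi_{k+1}$ that are defined. By (21), these components contribute to $W$ a matrix of Frobenius norm $O(\sqrt n)=O(\delta n)$. Hence

$$\|W-H'H'^T\|_F=O(\delta n),\qquad\|X^*-HH^T\|_F=O(\delta n).$$

Summing over five consecutive stages, as in (16), gives

$$\begin{aligned}H^TH&=\tfrac K5\operatorname{circ}(24,10,-1,-1,10)+O(1),\\ H'^TH'&=\tfrac K5\operatorname{circ}(12,4,-3,-3,4)+O(1),\\ H^TH'&=\tfrac K5\operatorname{circ}(10,14,5,-5,0)+O(1).\end{aligned}$$

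The three listed rows have squared norms $778$, $194$, and $346$. Since $\langle HH^T,H'H'^T\rangle=\|H^TH'\|_F^2$ and $778+194-2\cdot346=280$, we obtain

$$\big(\|X^*\|_F,\ \|W\|_F,\ \|X^*-W\|_F\big)=\frac K{\sqrt5}\Big[\big(\sqrt{778},\sqrt{194},\sqrt{280}\big)+O(\delta)\Big]. \tag{23}$$

We have $280/778>1/4$, and $j-1\ge tK/2\ge cn$ for an absolute constant $c>0$. Together with (22), this proves part (a).

### E.3 The iterates

The basic proximal-gradient inequality [2, Lemma 2.3] states that

$$2\big(p(X_\nu)-p(X)\big)\le\|Z_\nu-X\|_F^2-\|X_\nu-X\|_F^2\quad\text{for all }X.$$

Take $X=(1-1/\vartheta_\nu)X_{\nu-1}+W/\vartheta_\nu$, use convexity of $p$, and multiply by $\vartheta_\nu^2$. With $r_\nu=p(X_\nu)-p(X^*)\ge0$, the result is

$$2\vartheta_\nu^2r_\nu+\|V_\nu-W\|_F^2\le2\vartheta_{\nu-1}^2r_{\nu-1}+\|V_{\nu-1}-W\|_F^2+2\vartheta_\nu\varepsilon.$$

The recursion for $\vartheta_\nu$ implies $\vartheta_\nu\le\nu$. Summation therefore gives $\|V_\nu-W\|_F^2\le\|W\|_F^2+2\nu^2\varepsilon$. The same bound holds for $X_\nu$, which is a convex combination of $V_0,\dots,V_\nu$.

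For $\nu\le2^{2^{j-1}}$ we have $\nu^2\varepsilon\le1$, and (23) yields

$$\|X_\nu-X^*\|_F\ge\|X^*-W\|_F-\|W\|_F-\sqrt2=\frac K{\sqrt5}\big(\sqrt{280}-\sqrt{194}+O(\delta)\big).$$

Since $\sqrt{280}-\sqrt{194}>2.80$ and $\sqrt{778}/10<2.79$, the right side is at least $\|X^*\|_F/10$ when $t$ is small enough. This proves part (b). ◀
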